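# WHICH FIRST ORDER POLYNOMIAL SYSTEMS CAN BE REPRESENTED BY SIGMOID NETWORKS WITH ALGEBRAIC PARAMETERS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural networks represent a dynamical system if they can reproduce its orbit structure and follow all of its trajectories, for all time, to any accuracy. We ask what remains of this capability when the parameters of a one-hidden-layer logistic network must be rational or, more generally, algebraic. The systems considered are scalar polynomial equations with real algebraic coefficients, on an interval at whose ends the flow points inward. We prove that algebraic parameters suffice exactly when at most one equilibrium is non-attracting and the field is odd about it through order $2r-1$, where $r$ is its multiplicity. If only the orbits are required, without their timing, algebraic parameters always suffice, but the cost can be exponential. There are systems of degree $2m+1$, with rational coefficients of length polynomial in $m$, whose orbits take $2^{\Theta(m)}$ neurons with algebraic parameters and at most $2m+2$ with real ones.

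## 1. Introduction

Funahashi and Nakamura [5] showed that recurrent networks approximate trajectories on bounded time intervals. Luzardo, Chassiakos and Rumbos [11] introduced the stronger goal of *representation*, which combines topological equivalence with approximation for unbounded time. For scalar systems they solve linear equations for the output weights, so that the network matches the field and some of its derivatives exactly at the equilibria. More recently, Pacifico et al. [13] proved that prescribing equilibria exactly does not destroy universal approximation. Ságodi and Park [14] obtained infinite-time approximation outside a small set of initial conditions.

These results use real parameters, whereas a stored network has rational ones. For ordinary approximation the difference is harmless, since one can round. An exact match does not survive rounding. It is therefore natural to ask whether some *other* rational network, with as many neurons and digits as we like, achieves the representation. I have not found this question in the literature. Finite precision has been studied for learning from samples [8], and our arithmetic tool, the Lindemann–Weierstrass theorem, has been applied to graph networks [9].

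We answer the question for the logistic networks of [11] with algebraic parameters, and for polynomial fields with algebraic coefficients that point inward at the ends of an interval. Theorem 3.2 determines which of these systems can be represented. The example of [11] is not among them. Theorem 4.2 shows that reproducing just the orbits can take exponentially many neurons.

That bound rests on a result in discrete tomography. Matoušek, Přívětivý and Škovroň [12] proved that X-rays in almost any $m$ real directions determine every planar set of $2^{cm/\log m}$ points. For arbitrary rational directions a quadratic bound is known [17], and some rational directions fail already at $O(m^{3+\varepsilon})$ points [2]. Theorem 4.1 gives the optimal order $2^{\Omega(m)}$ for suitable rational directions having only polynomially many digits. The control on digits shows that the size of the network is not explained by the length of the system's description.

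## 2. Approximation of Scalar Flows for All Time

Throughout, $I=[x_-,x_+]$, and
$$\dot x=f(x),\qquad f(x_-)>0>f(x_+),\tag{1}$$
where $f$ is a polynomial with real algebraic coefficients. Only equilibria in $I$ are considered. An equilibrium is *attracting* if $f>0$ just to its left and $f<0$ just to its right. Let $d$ be the least distance between two equilibria, with $d=\infty$ if there is only one.

Let $\varphi_f$ be the flow of (1), and $\varphi_g$ that of $\dot x=g(x)$.

- $g$ *follows the orbits* of $f$ within $\varepsilon$ if, for each $x\in I$, the two forward orbits of $x$ are at Hausdorff distance less than $\varepsilon$.
- $g$ *follows the trajectories* of $f$ within $\varepsilon$ if $\sup_{t\ge0}|\varphi_g(t,x)-\varphi_f(t,x)|<\varepsilon$ for each $x\in I$.

The second property implies the first. A class of fields *represents* $f$ if, for every $\varepsilon>0$, one of its members is topologically equivalent to $f$ on $I$ and follows its trajectories within $\varepsilon$.

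**Proposition 2.1.** Let $g$ be bounded and analytic on $\mathbf R$. Let $\xi$ be a non-attracting equilibrium of $f$ of multiplicity $r$, and let $\varepsilon<d/3$.

(a) If $g$ follows the orbits of $f$ within $\varepsilon$, then $g(\xi)=0$ and $g$ is not constant.

(b) If $g$ follows the trajectories of $f$ within $\varepsilon$, then $g^{(l)}(\xi)=f^{(l)}(\xi)$ for $0\le l<2r$.

**Proof.** After a reflection if necessary, $f>0$ on $(\xi,\xi+3\varepsilon]\subset I$.

(a) For $x\in(\xi,\xi+2\varepsilon]$, the $f$-orbit of $x$ contains $\xi+3\varepsilon$. The $g$-orbit therefore contains a point to the right of $x$, so $g(x)>0$. If $g(\xi)$ were also positive, the $g$-orbit of $\xi$ would reach $\xi+2\varepsilon$, whereas its $f$-orbit is $\{\xi\}$.

(b) Let $x\in(\xi,\xi+\varepsilon)$. When its $g$-trajectory reaches $\xi+2\varepsilon$, its $f$-trajectory lies in $(\xi+\varepsilon,\xi+3\varepsilon)$. Hence
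$$\left|\int_x^{\xi+2\varepsilon}\Big(\frac1g-\frac1f\Big)\right|\le\int_{\xi+\varepsilon}^{\xi+3\varepsilon}\frac1f .$$
Letting $x\downarrow\xi$ shows that the meromorphic function $1/g-1/f$ has no pole at $\xi$. So $g$ has multiplicity $r$ there, and $f-g=fg\,(1/g-1/f)$ vanishes to order at least $2r$. □

The order $2r-1$ is the one familiar from the normal form of a scalar field [16]. The next proposition is a converse.

**Proposition 2.2.** Let $\Omega=\prod(x-\xi)^{2r}$, the product being over the non-attracting equilibria $\xi$ with their multiplicities $r$. For each $\varepsilon>0$ there is a nonempty open set $\mathcal U\subset C^1(I)$ with the following property. For $E\in\mathcal U$, the field $g=f+\Omega E$ is topologically equivalent to $f$ on $I$ and follows its trajectories within $\varepsilon$.

**Proof.** Surround the attracting equilibria by disjoint closed intervals $J$, interior to $I$ and of length at most $\varepsilon/4$. Take them so small that each contains no other equilibrium and $f'\le0$ on each. Let $I'$ be the closure of the rest of $I$.

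The function $\Omega/f^2$ extends continuously to $I'$. So, as $\sup|E|\to0$, we have $g/f\to1$ uniformly on $I'$, and $\eta=\sup_{I'}|1/g-1/f|\to0$. For small $E$, the two fields thus have the same zeros and signs on $I'$. In particular $I$ and every $J$ are forward invariant for both flows.

Two trajectories starting at the same point of $I'$ traverse the same part of $I'$. Their arrival times at any point of it differ by at most $\eta|I|$. If both are stopped on entering an interval $J$, they stay within $\eta|I|\max_I|f|$ of each other. Stopping changes each by at most $\varepsilon/4$. Trajectories that start in $J$ stay there. Hence $g$ follows the trajectories within $\varepsilon$ whenever $\sup|E|$ is small.

Finally, choose $E_0\in C^1(I)$ equal to $-x/\Omega(x)$ on every $J$. Let $\mathcal U$ be a small neighborhood of a small positive multiple of $E_0$. For $E\in\mathcal U$ we have $g'<0$ on each $J$, so $g$ has exactly one zero there. The fields then have the same number of equilibria and the same sequence of signs, which gives the equivalence. □

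## 3. Networks with algebraic parameters and the systems they represent

A network with $k$ neurons is the field
$$N(x)=\sum_{i=1}^k c_i\,\sigma(w_ix+\theta_i),\qquad \sigma(z)=\frac1{1+e^{-z}}.\tag{2}$$
It is *over* a field $K\subset\mathbf R$ if all $c_i,w_i,\theta_i$ lie in $K$. We speak accordingly of rational, algebraic and real networks.

Put $\tau(z)=\sigma(z)-\frac12=\frac12\tanh\frac z2$. This function is odd, and $\tau^{(l)}(0)$ is a nonzero rational number for every odd $l$. Call a finite set $S\subset\mathbf R^2$ *paired at* $\xi$ if no line $w\xi+\theta=\text{const}$ contains exactly one point $(w,\theta)$ of $S$.

**Theorem 3.1.** Let $N$ be a non-constant algebraic network with $k$ neurons.

(a) There is a nonempty set $S$ of at most $2k$ points that is paired at every real algebraic zero of $N$.

(b) If $\xi$ is real algebraic and $l\ge2$ is even, then $N^{(l)}(\xi)$ is zero or transcendental.

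(c) If $\xi\ne\xi'$ are real algebraic zeros of $N$, and $\xi$ has multiplicity $r$, then $N^{(r)}(\xi)$ is transcendental.

**Proof.** Fix $l\ge0$ and distinct positive algebraic numbers $\alpha_i$. We first show that $1$ and the numbers $\tau^{(l)}(\alpha_i)$ are linearly independent over the algebraic numbers.

Let $\beta_1,\dots,\beta_e$ be a basis of the additive group generated by the $\alpha_i$. The Lindemann–Weierstrass theorem [3] states that the exponentials of $\mathbf Q$-linearly independent algebraic numbers are algebraically independent. Now $\tau^{(l)}(z)$ is a rational function of $e^z$ over $\mathbf Q$. A relation $b_0+\sum b_i\tau^{(l)}(\alpha_i)=0$ with algebraic coefficients is therefore an identity of rational functions in the $e^{\beta_\nu}$. Replacing $e^{\beta_\nu}$ by $e^{z\beta_\nu}$ gives
$$b_0+\sum b_i\tau^{(l)}(\alpha_iz)\equiv0 .$$
As in [1], take the largest $\alpha_i$ with $b_i\neq0$. Its term has a pole at $z=\pi\sqrt{-1}/\alpha_i$, and no other term does. So all coefficients vanish.

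Let $\mu$ be the signed measure that gives mass $c_i/2$ to $(w_i,\theta_i)$ and mass $-c_i/2$ to $(-w_i,-\theta_i)$, masses at equal points being added. Let $S$ be its support. Then
$$N(x)=c_0+\sum_{(w,\theta)\in S}\mu(w,\theta)\,\tau(wx+\theta),\qquad c_0=\tfrac12\sum c_i,$$
so $S$ is nonempty. For real algebraic $\xi$, define the line sums
$$A_l(\alpha)=\sum_{w\xi+\theta=\alpha}\mu(w,\theta)\,w^l .$$
Both $A_l$ and $\tau^{(l)}$ are multiplied by $(-1)^{l+1}$ when $\alpha$ changes sign. Hence
$$N^{(l)}(\xi)=c_0\delta_{l0}+A_l(0)\tau^{(l)}(0)+2\sum_{\alpha>0}A_l(\alpha)\tau^{(l)}(\alpha).\tag{3}$$
If this number is algebraic, then $A_l(\alpha)=0$ for all $\alpha\ne0$. For even $l$ we also have $A_l(0)=0$ by symmetry, which proves (b). For odd $l$ we have $\tau^{(l)}(0)\ne0$. So, for every $l$, the equation $N^{(l)}(\xi)=0$ implies $A_l\equiv0$. The case $l=0$ proves (a).

For (c), consider the polynomial $R(x)=\sum\mu(w,\theta)(wx+\theta)^r$, of degree at most $r$. For $l<r$,
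$$R^{(l)}(\xi)=\frac{r!}{(r-l)!}\sum_\alpha A_l(\alpha)\,\alpha^{r-l}=0 .$$
In the same way $R(\xi')=0$. Thus $R\equiv0$, and its coefficient of $x^r$ gives $\sum_\alpha A_r(\alpha)=0$. If $N^{(r)}(\xi)$ were algebraic, all terms with $\alpha\ne0$ would vanish, and hence so would $A_r(0)$. Then (3) would give $N^{(r)}(\xi)=0$, a contradiction. □

Exact zeros can nevertheless be produced by finite differences. This is the classical cube construction of tomography (see [2]).

**Proposition 3.1.** Let $K\subset\mathbf R$ be a field, and let $\Omega=\prod_j(x-\xi_j)^{r_j}$ with $\xi_j\in K$. The analytic functions $G$ for which $\Omega G$ is a network over $K$ are dense in $C^1(I)$. To approximate a constant, $\prod_j(r_j+1)$ neurons suffice at every accuracy.

**Proof.** Let $M=\deg\Omega$, and choose a rational $\theta$ with $\sigma^{(M)}(\theta)\ne0$. Writing $\Delta_u\psi(z)=\psi(z+u)-\psi(z)$, we have
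$$\Delta_{u_1}\cdots\Delta_{u_M}\sigma(\theta)=u_1\cdots u_M\int_{[0,1]^M}\sigma^{(M)}\Big(\theta+\sum t_iu_i\Big)\,dt .$$
Take $r_j$ of the $u_i$ equal to $h(x-\xi_j)$, with $h\ne0$ rational. The left side is a network over $K$ with $\prod(r_j+1)$ neurons. The right side is $h^M\Omega G_h$, where $G_h\to\sigma^{(M)}(\theta)$ in $C^1(I)$ as $h\to0$. Rational multiples of $G_h$ therefore approximate every constant.

The same argument for $x^e\Omega$ approximates every multiple of $x^e$. Polynomials are dense in $C^1(I)$, so adding these networks completes the proof. □

**Theorem 3.2.** Algebraic networks represent the system (1) if and only if one of the following holds:

(i) it has no non-attracting equilibrium;

(ii) it has exactly one, say $\xi$ of multiplicity $r$, and $f^{(l)}(\xi)=0$ for every even $l<2r$.

Otherwise no algebraic network follows its trajectories within any $\varepsilon<d/3$. Rational networks suffice in case (i), and in case (ii) when $\xi$ and the coefficients of $f$ are rational.

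**Proof.** Suppose that an algebraic network $N$ follows the trajectories within $\varepsilon<d/3$. Every non-attracting equilibrium $\xi$ is algebraic. By Proposition 2.1, the numbers $N^{(l)}(\xi)=f^{(l)}(\xi)$ are algebraic for $l<2r$, a range that includes $l=r$. Theorem 3.1(c) then excludes a second non-attracting equilibrium. Theorem 3.1(b) forces the even derivatives to vanish.

Conversely, in case (i) put $N_0=0$ and $K=\mathbf Q$. In case (ii), let $K$ be generated by $\xi$ and the coefficients of $f$, and put
$$N_0(x)=\sum_{i=1}^r c_i\big[\sigma(i(x-\xi))-\sigma(-i(x-\xi))\big].$$
The even derivatives of $N_0$ vanish at $\xi$, and the odd ones equal $2\tau^{(l)}(0)\sum_i c_i\,i^l$. Matching $f^{(l)}(\xi)$ for $l=1,3,\dots,2r-1$ is a Vandermonde system with nodes $i^2$, so it has a solution in $K$.

With $\Omega$ and $\mathcal U$ as in Proposition 2.2, the function $F=(f-N_0)/\Omega$ is analytic on $I$. Proposition 3.1 gives a network $\Omega G$ over $K$ with $G-F\in\mathcal U$. Then $N_0+\Omega G=f+\Omega(G-F)$ is the required network. □

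**Remark 1.** Condition (ii) forces $r$ to be odd. So no system (1) with a semi-stable equilibrium, or with three attracting equilibria, is represented by algebraic networks. The system $\dot x=x-x^3$ on $[-2,2]$ is represented by rational networks. However, those with accuracy better than $1/3$ satisfy $N(0)=0$ and $N'(0)=1$. By Theorem 3.1(c), they must *miss* the equilibria $\pm1$.

**Remark 2.** The obstruction is purely arithmetic. Put $y=e^{hx}$ with $h\neq0$. By partial fractions, the real networks $\sum_{i=0}^Dc_i\sigma(hx+i)$ are exactly the functions
$$\frac{y\,P(y)}{Q(y)},\qquad Q(y)=\prod_{i=0}^D(y+e^{-i}),\quad \deg P\le D.\tag{4}$$
Hermite interpolation thus supplies a real $N_0$ for any number of equilibria, and the proof above shows that real networks represent every system (1).

**Remark 3.** Orbits alone can always be reproduced. Apply Proposition 3.1 to all equilibria of $f$, with their multiplicities $r_j$, and take $G$ close to a constant of the correct sign. This gives an algebraic network with $\prod(r_j+1)$ neurons and exactly the same orbits in $I$. It is rational if the equilibria are.

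## 4. The number of neurons needed to reproduce the orbits

We now show that the exponential growth in Remark 3 cannot be avoided in general. We begin with a counting argument of the kind used by Erdős and Newman [4].

**Proposition 4.1.** For $m\ge3$ there are integers $1\le a_1<\dots<a_m\le m^5$ such that, for all finite $X,Y\subset\mathbf R$, at most $2(|X|+|Y|)$ of them lie in $X-Y$.

**Proof.** Choose the $a_j$ independently and uniformly from $\{1,\dots,m^5\}$. Suppose that $2t$ of them lie in $X-Y$, where $t=|X|+|Y|\ge1$. They define a directed multigraph on $t$ vertices whose $2t$ edges carry distinct indices $j$, each $a_j$ being the difference of the numbers at the ends of its edge. Since $t\le m/2$, the number of such labelled graphs is at most
$$\binom m{2t}t^{4t}\le(emt/2)^{2t}\le m^{4t}.$$
In a given graph, the values on a spanning forest determine at least $t$ other values. Each graph therefore occurs with probability at most $m^{-5t}$.

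The probability of a failure or of a repeated value is at most $\frac1{m-1}+\binom m2m^{-5}<1$. Take a successful choice and sort it. □

Let $\ell_1,\dots,\ell_m$ be the first $m$ primes, and let $p$ be the least prime congruent to $1$ modulo $\ell_1\cdots\ell_m$. Choose $z_j\in\{1,\dots,p-1\}$ of multiplicative order $\ell_j$ modulo $p$, and set
$$\xi_j=2j+z_j\,p^{-a_j}\in(2j,2j+1).\tag{5}$$
By Linnik's theorem [10], the least prime in a reduced residue class is bounded by a fixed power of the modulus. Hence $\log p=O(m\log m)$, and the numerator and denominator of $\xi_j$ have $O(m^6\log m)$ digits.

**Theorem 4.1.** Let $m\ge3$. A nonempty finite set $S\subset\mathbf R^2$ that is paired at all the numbers (5) has at least $2^{m/32}$ points.

The proof uses $p$-adic valuations, which Gardner and Gritzmann [6] applied in tomography to cross ratios, and the heavy-child decomposition of trees [15]. Its doubling counts are related to the isoperimetric argument for two-query codes [7].

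**Proof.** Put $n=|S|$ and $L=\log_2n$. Call two distinct points of $S$ a *$j$-pair* if they lie on one line $w\xi_j+\theta=\text{const}$. For each $j$-pair we shall charge the index $j$ to one of its two points, in such a way that no point receives more than $16L$ different indices.

This suffices. On each line at most one point is not charged with $j$, so at least $n/2$ points are. Hence $mn/2\le16nL$, which is the assertion.

*Two trees.* The field $K$ generated by the coordinates of $S$ is finitely generated, so it embeds in an algebraic closure of $\mathbf Q_p$. Let $v$ be the resulting valuation, with $v(p)=1$. Put
$$U=\{z\in K:v(z-1)>0\},\qquad \mathcal G=K^*/p^{\mathbf Z}U .$$
By (5), $v(\xi_j)=-a_j$, and the class $\gamma_j$ of $\xi_j$ in $\mathcal G$ is that of $z_j$. This class has order $\ell_j$. In particular, no $\gamma_j$ lies in the group generated by the others.

Build the $w$-tree as follows. Its root is $S$, and a node on which $w$ is constant is a leaf. For any other node $P$, let its *level* $u$ be the least value of $v(w-w')$ over pairs of points of $P$. Its children are the classes of the relation $v(w-w')>u$. Levels increase strictly down the tree.

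Designate one largest child of $P$ as *main*, and call the other children *branches*. A branch $b$ of $P$ has:

- a level $u(b)$, defined as the level of $P$;
- a weight $q(b)=|b|/|P|\le\frac12$, and a cost $\lambda(b)=\log_2(1/q(b))\ge1$;
- a label $\rho(b)\in\mathcal G$, the class of $w-w'$ for a point $(w,\theta)$ of $b$ and a point $(w',\theta')$ of the main child.

The label does not depend on these two points, since changing them multiplies $w-w'$ by an element of $U$. Build the $\theta$-tree in the same way.

A point *takes* $b$ if it lies in $b$, and *sees* $b$ if it lies in the parent of $b$. For each point and each tree,
$$\sum_{b\text{ taken}}\lambda(b)\le L,\qquad \sum_{b\text{ seen}}q(b)\le L.\tag{6}$$
The first bound follows by telescoping. For the second, suppose that the point passes from $P$ to its child $P'$. The branches of $P$ have total weight at most $1-|P'|/|P|\le\log_2(|P|/|P'|)$, and we telescope again. In particular, a point takes at most $L$ branches in each tree.

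A $j$-pair satisfies
$$\theta'-\theta=\xi_j(w-w')\ne0.\tag{7}$$
Its points therefore separate at a node of the $w$-tree and at a node of the $\theta$-tree, and the first level exceeds the second by $a_j$. At each of these nodes, at least one of the two points takes a branch.

*Case 0: one point takes a branch at both nodes.* Charge $j$ to that point. Then $a_j\in X-Y$, where $X$ and $Y$ are the sets of levels of the branches it takes in the two trees. By Proposition 4.1, a point receives at most $4L$ indices in this way.

In every remaining pair, one point $s$ takes a branch $b$ at the $w$-node and enters the main child at the $\theta$-node. The other point $s'$ enters the main child at the $w$-node and takes a branch $b'$ at the $\theta$-node. Both points see $b$, and (7) gives
$$\rho(b')=\gamma_j\,\rho(b),\qquad u(b)=u(b')+a_j.\tag{8}$$

We first treat the pairs with $q(b)\ge q(b')$. Let $H_j$ be the group generated by $\gamma_1,\dots,\gamma_j$, with $H_0$ trivial. By (8),
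$$C=\rho(b)H_{j-1}\quad\text{and}\quad C'=\rho(b')H_{j-1}$$
are disjoint subsets of one coset of $H_j$.

For $E\subset\mathcal G$, let $W_b(E)$ be the total weight of the $w$-branches with label in $E$ whose parent is the parent of $b$ or an ancestor of it. For any point that sees $b$, these are exactly the $w$-branches it sees that have label in $E$ and level at most $u(b)$. The next three cases are exhaustive.

*Case 1: $W_b(C)\ge1$ and $W_b(C')\ge1$.* Charge $j$ to $s$.

Give each coset the total weight of all $w$-branches seen by $s$ with label in that coset. The cosets of $H_0,\dots,H_m$ of weight at least $1$ form a forest under inclusion. Its leaves are disjoint, so by (6) there are at most $L$ of them. Consequently at most $L$ nodes have two or more children. Each index charged in this case gives a different such node, so $s$ receives at most $L$ indices.

*Case 2: $W_b(C)<1$ and $W_b(C)\le W_b(C')$.* Charge $j$ to $s$.

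Fix $b$. The sequence $y_i=W_b(\rho(b)H_i)$ is nondecreasing, and $y_0\ge q(b)$. A charged index satisfies $y_{j-1}<1$ and $y_j\ge2y_{j-1}$. There are at most $\lambda(b)+1\le2\lambda(b)$ such indices. Summing over the $w$-branches taken by $s$ gives at most $2L$.

*Case 3: $W_b(C')<1$ and $W_b(C')<W_b(C)$.* Charge $j$ to $s'$.

Fix $s'$ and $b'$. Let $j_1<\dots<j_\nu$ be the indices so charged, and for each choose a corresponding $w$-branch $b_i$. All the $b_i$ are seen by $s'$, and by (8) their levels increase with $i$. Hence $W_{b_1}\le\dots\le W_{b_\nu}$ as set functions. Put
$$y_i=W_{b_i}\big(\rho(b')H_{j_i}\big),\qquad y_i^-=W_{b_i}\big(\rho(b')H_{j_i-1}\big).$$
Then
$$y_1\ge q(b_1)\ge q(b'),\qquad y_i\ge2y_i^-,\qquad y_{i+1}^-\ge y_i,\qquad y_\nu^-<1 .$$
For $\nu\ge2$ these give $2^{\nu-2}q(b')<1$. So in all cases $\nu\le\lambda(b')+2\le3\lambda(b')$. Summing over the $\theta$-branches taken by $s'$ gives at most $3L$.

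The pairs with $q(b)\ge q(b')$ thus contribute at most $6L$ indices per point. For the pairs with $q(b)<q(b')$, interchange the two trees and the two points, and number the indices in reverse order. For fixed $b$, the level $u(b')=u(b)-a_j$ increases in the new order. Each $\gamma_j$ still lies outside the group generated by its predecessors. Cases 1–3 therefore apply again and contribute at most $6L$ more.

The total is at most $4L+6L+6L=16L$. □

**Remark 1.** If two distinct finite sets have the same X-rays in the $m$ directions given by (5), their symmetric difference is paired at every $\xi_j$. These X-rays therefore determine every set of fewer than $2^{m/32-1}$ points. By the cube construction, no $m$ directions determine all sets of $2^{m-1}$ points.

**Theorem 4.2.** For $m\ge3$, with $\xi_j$ as in (5), let
$$f_m(x)=(2m+2-x)\prod_{j=1}^m(x-\xi_j)^2,\qquad I=[0,2m+3].$$

(a) For every $\varepsilon\in(0,1)$, there is a real network with $2m+2$ neurons that has the same orbits as $f_m$ in $I$ and satisfies $|N-f_m|\le\varepsilon|f_m|$ there.

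(b) There is a rational network with the same properties and $2\cdot3^m$ neurons.

(c) Every algebraic network that follows the orbits of $f_m$ within $1/3$ has at least $2^{m/32-1}$ neurons.

**Proof.** The inequality in (a) forces equal zeros and signs, and hence equal orbits. To obtain it, take $D=2m+1$ in (4) and
$$P(y)=-Q(1)\prod_\zeta\frac{y-e^{h\zeta}}h ,$$
where $\zeta$ runs over the zeros of $f_m$ with multiplicity. Then $N/f_m\to1$ uniformly on $I$ as $h\to0$.

Part (b) is Proposition 3.1 with $\Omega=-f_m$ and $G$ close to $-1$.

For (c), every $\xi_j$ is non-attracting, and $d>1$. By Proposition 2.1(a), the network is non-constant and vanishes at every $\xi_j$. If it has $k$ neurons, Theorems 3.1(a) and 4.1 give $2k\ge2^{m/32}$. □

**Remark 2.** The coefficients of $f_m$ have length polynomial in $m$, while (c) places no restriction on the size, degree or number of digits of the network's parameters. In (a) we may take $h$ rational, so that only the output weights need to be transcendental.

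## 5. An example

The system simulated in [11] is
$$\dot x=\frac{1+3x-4x^3}{10}=-\frac25\Big(x+\frac12\Big)^2(x-1),\qquad I=[-1.5,\,1.5].$$
Its equilibrium $-1/2$ is non-attracting, with $r=2$ and $f''(-1/2)=6/5$. Also $d=3/2$.

By Proposition 2.1, following all trajectories closely requires matching $f''$ and $f'''$ at $-1/2$, in addition to the values of $f$ and $f'$ imposed in [11]. Real networks can do this. By Theorem 3.2, no algebraic network of any size follows the trajectories within any $\varepsilon<1/2$.

The corrected network printed in Table 1 of [11] does not have an equilibrium at $-1/2$. At that point its tenth neuron has argument $5.25$, and no other neuron has argument $\pm5.25$. By (3) its value there is transcendental, and it would remain so however many decimals of the output weights were printed.

The orbits, on the other hand, are reproduced exactly by three rational neurons. For rational $h>0$, the addition formula for $\tanh$ gives
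$$\sigma(3hx)-2\sigma(h(x-1))+\sigma(-h(x+2))=-\frac{\tanh\frac{h(x-1)}2\,\sinh^2\!\big(h(x+\frac12)\big)}{\cosh\frac{3hx}2\,\cosh\frac{h(x+2)}2}.$$
This network has the same zeros, multiplicities and signs as $f$ on the whole line. After multiplication by $4/(5h^3)$, its ratio to $f$ tends to $1$ uniformly on $I$ as $h\to0$.

## 6. Conclusions

For the polynomial systems (1) and the logistic networks (2), representation depends on the arithmetic nature of the parameters. Real parameters always suffice. Algebraic parameters suffice exactly for systems with a single equilibrium, and for systems with two attractors and one repeller about which the field is odd through order $2r-1$. Giving up the timing of trajectories removes the obstruction, but the number of neurons may then grow exponentially with the number of equilibria, even for systems with short descriptions.

The lower bound uses the locations of the equilibria, and says nothing about networks that are only required to be topologically equivalent. The cost of that weaker goal is not determined here. Neither are the best constant in the exponent and a deterministic polynomial-time choice of the integers $a_j$.
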